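\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Real}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbb E}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\renewcommand{\hat}[1]{\widehat{#1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Factored value iteration with logarithmically many samples]{Factored Value Iteration Converges with Logarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Factored value iteration (FVI) solves a projected Bellman equation on a uniform
sample of states. For a factored Markov decision process with $m$ variables,
Szita and L\H{o}rincz state that $O(m^2\epsilon^{-2}\log m)$ samples give the
weights of the solution to accuracy $\epsilon$. We modify the sampled iteration
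so that it converges for every sample, and we reduce the sample size
exponentially. For any factored non-expansive projection with scopes of size
$z$, all $K$ weights are obtained from $\tilde O(\epsilon^{-2}\log K)$ samples,
and the values of all states simultaneously from
$\tilde O(\epsilon^{-2z-2}\log m)$ samples. Lower bounds show that the
logarithmic growth and both exponents of $\epsilon$ are optimal. We also show
that a modification is necessary: if the projection has $s$ scopes, the original
iteration needs about $\sqrt s$ samples in the worst case, and can diverge with
fewer.
\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (fMDP) describes a sequential decision
problem on $m$ state variables by a collection of small tables
\cite{Boutilier00,Guestrin03}. The description is short, but the number of
states is exponential in $m$. A planner therefore has to work with an
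approximate value function, usually a linear combination of $K$ basis functions,
and it can examine only a tiny fraction of the Bellman equations.

Szita and L\H{o}rincz \cite{Szita08} proposed to choose these equations
uniformly at random. Their factored value iteration (FVI) alternates Bellman
updates on the sample with a linear projection that does not expand the
max-norm. Their main theorem states that, for a factored projection, the
iteration converges, and with probability $1-\delta$ its limit is within
$\epsilon$ of the unsampled solution in every weight, provided that the sample
size satisfies
\begin{equation}\label{e:old}
  N_1\ge \Xi\,\frac{m^2}{\epsilon^2}\log\frac m\delta .
\end{equation}
The constant $\Xi$ is polynomial in the table size $n^z$, where $n$ is the
number of values of a variable and $z$ is the scope size. In their proof it also
absorbs the scales of the rewards and of the projection, and a factor that can
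be as large as $(1-\gamma)^{-4}$, where $\gamma$ is the discount factor. The
same bound is used in \cite{Szita09}, and we know of no later improvement.

In this paper we show that logarithmically many samples are enough. We change
the way in which the sampled equations are weighted, so that the iteration is a
contraction for every sample. Up to a factor polylogarithmic in $n$,
$1/\epsilon$, $1/(1-\gamma)$ and the number of actions, it attains the guarantee
above with
\[
  \frac{n^z}{(1-\gamma)^2\epsilon^2}
  \Bigl(\log K+\frac{\log(1/\delta)}{1-\gamma}\Bigr)
\]
samples, and we prove a lower bound of this order. Small errors in $K$ weights
can still add up to a large error in the value of a state. Our strongest result
removes this difficulty: after a thresholding step, the values of \emph{all}
$n^m$ states are accurate, with $\tilde O(\epsilon^{-2z-2}\log m)$ samples. The
exponent $2z+2$ is optimal. For fixed accuracy, the algorithm runs in nearly
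linear time. Finally, we determine how the sample size of the unmodified
iteration depends on the size of the problem. It can be of order $m^{z/2}$, so
for $z\ge5$ condition \eqref{e:old} does not ensure convergence unless $\Xi$ is
allowed to grow with $m$.

Section~\ref{s:MDP} recalls approximate value iteration and proves a
perturbation lemma. Section~\ref{s:fMDP} presents the algorithm and the
theorems. Earlier work is discussed in Section~\ref{s:literature}, and
Section~\ref{s:conc} concludes. The proofs of the theorems are in the appendix.

\section{Approximate Value Iteration in Markov Decision Processes}\label{s:MDP}

\subsection{Markov Decision Processes}

Let $\X$ be a set of $N$ states and $A$ a finite set of actions. Action $a$ has
reward vector $r^a\in\Real^N$, with entries $R(x,a)$, and transition matrix
$P^a$, with entries $P(y\mid x,a)$. The discount factor is $\gamma\in[0,1)$, and
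we write
\[
  V:=\frac1{1-\gamma}.
\]
We identify vectors in $\Real^N$ with functions on $\X$, and take maxima of
vectors componentwise. For a matrix, $\maxnorm{\cdot}$ is the largest absolute
row sum. The optimal value function $v^*$ is the fixed point of the Bellman
operator $\mathcal Tv:=\max_a(r^a+\gamma P^av)$.

\subsection{Approximate value iteration}

Let the columns of the $N\times K$ matrix $H$ be the basis functions
$h_1,\dots,h_K$, and put $B^a:=P^aH$. A $K\times N$ matrix $G$, called the
projection, maps value functions to weights. Approximate value iteration is the
recursion $w_{t+1}:=G\mathcal THw_t$. Throughout the paper we assume
\begin{equation}\label{e:assume}
  \maxnorm{HG}\le1,\qquad \maxnorm G\le1,\qquad |R(x,a)|\le1 .
\end{equation}
The first inequality is the non-expansion condition of \cite{Szita08}. The other
two only fix units, since we may rescale the rewards and replace $(H,G)$ by
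$(cH,G/c)$. In general units, errors in values are measured relative to
$\max|R|$, and errors in weights relative to $\maxnorm G\max|R|$. The entries of
$H$, $G$ and $HG$ may have either sign.

\begin{lemma}\label{lem:fixed}
The equation $w=G\mathcal THw$ has a unique solution $w^*$. Put
$Q^a:=r^a+\gamma B^aw^*$ and $u^*:=\max_aQ^a$. Then $w^*=Gu^*$, and the vectors
$u^*$, $B^aw^*$ and $Q^a$ have max-norm at most $V$.
\end{lemma}

\begin{proof}
Since $\maxnorm{B^aG}\le1$, the map $u\mapsto\mathcal THGu$ is a
$\gamma$-contraction that preserves the ball of radius $V$. Let $u$ be its fixed
point. Then $Gu$ solves the equation. If $w$ is any solution, then $\mathcal THw$
is a fixed point, so $\mathcal THw=u$ and $w=Gu$. Thus $u^*=u$, and the bounds
follow from $B^aw^*=B^aGu^*$ and $1+\gamma V=V$.
\end{proof}

Our task is to compute $w^*$ and $Hw^*$. Their quality is governed by
\cite[Lemma 2.2]{Szita08}, which gives
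\begin{equation}\label{e:approx}
  \maxnorm{Hw^*-v^*}\le V\maxnorm{HGv^*-v^*}.
\end{equation}

\subsection{Convergence properties under perturbation}

An error in each Bellman update is normally amplified by the factor $V$. The
next lemma shows that an error proportional to a variance term is not amplified.
It takes the place of the total variance argument of Azar, Munos and Kappen
\cite{Azar13}, and it applies to signed matrices.

\begin{lemma}\label{lem:perturb}
Let $\hat P^a$, $a\in A$, be real square matrices with $\maxnorm{\hat P^a}\le1$.
Let $\maxnorm{\hat r^a}\le1$, $\maxnorm{\nu^a}\le V$ and
$u:=\max_a(\hat r^a+\gamma\nu^a)$. Suppose that $0\le\Lambda\le1/(2V)$,
$\zeta\ge0$, and for all $i$ and $a$,
\begin{equation}\label{e:rowcond}
  \bigl|(\hat P^au)_i-\nu^a_i\bigr|\le
  \Lambda\Bigl(\sum_j|\hat P^a_{ij}|\,u_j^2-(\nu_i^a)^2\Bigr)+(1-\gamma)\zeta .
\end{equation}
Then the fixed point $u'$ of the contraction
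$v\mapsto\max_a(\hat r^a+\gamma\hat P^av)$ satisfies
$\maxnorm{u'-u}\le\Lambda V^2+\zeta$.
\end{lemma}

\begin{proof}
Let $\psi(t):=\Lambda(V^2-t^2)+\zeta$. It suffices to show that the contraction
preserves the nonempty closed set $\{v:|v_j-u_j|\le\psi(u_j)\text{ for all }j\}$.
For $v$ in this set,
\[
  |(\hat P^av)_i-\nu_i^a|
  \le|(\hat P^au)_i-\nu_i^a|+\sum_j|\hat P^a_{ij}|\psi(u_j)
  \le\Lambda\bigl(V^2-(\nu_i^a)^2\bigr)+(2-\gamma)\zeta,
\]
because the terms with $u_j^2$ cancel. Put
$q_i^a:=\hat r_i^a+\gamma\nu_i^a=(1-\gamma)V\hat r_i^a+\gamma\nu_i^a$. By
convexity, $(q_i^a)^2\le(1-\gamma)V^2+\gamma(\nu_i^a)^2$. Together with
$\gamma(2-\gamma)\le1$, this gives
\[
  \bigl|\hat r_i^a+\gamma(\hat P^av)_i-q_i^a\bigr|\le\psi(q_i^a).
\]
Both $t+\psi(t)$ and $t-\psi(t)$ are nondecreasing on $[-V,V]$, since
$2\Lambda V\le1$. Maximizing over $a$ shows that the $i$th coordinate of the
image of $v$ lies between $u_i-\psi(u_i)$ and $u_i+\psi(u_i)$.
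\end{proof}

\section{Factored value iteration}\label{s:fMDP}

\subsection{Factored Markov decision processes}

From now on $\X=X_1\times\dots\times X_m$ with $|X_i|=n\ge2$. A function has
\emph{scope} $Z\subseteq\{1,\dots,m\}$ if it depends only on the coordinates
$x[Z]$. It has \emph{degree at most $d$} if it is a sum of functions whose scopes
have size at most $d$.

In an fMDP, $P(y\mid x,a)=\prod_iP_i(y[i]\mid x[\Gamma_i],a)$ for small sets
$\Gamma_i$, and the reward is a sum of functions with small scopes. If $h_k$ has
scope $Z$, then the $k$th column of $B^a$ has scope $\bigcup_{i\in Z}\Gamma_i$.
We let $d\ge1$ be a bound on the degrees of the vectors $r^a$ and of the columns
of the matrices $B^a$. Then every $Q^a$ has degree at most $d$. The maximum
$u^*$, however, can have degree $m$.

We write $\E$ for the average over $\X$, and $\|f\|_q:=(\E|f|^q)^{1/q}$. Let
$g_k(y):=N\,G_{k,y}$, so that $(Gf)_k=\E[g_kf]$.

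\begin{definition}
The projection $G$ is \emph{factored, with $s$ scopes of size $z\ge1$}, if there
are $s$ index sets of size at most $z$ such that every $g_k$ is a sum of
functions with these scopes.
\end{definition}

This is the structure used in the proof in \cite{Szita08}, and we assume it
throughout. For local basis functions it covers $H^T$ and the least-squares
matrix $H^+$, with arbitrarily rescaled rows. Below, $C$ and $c$ are positive
absolute constants, while $C_z$ and $c_z$ depend only on $z$. Their values may
differ between statements.

\subsection{Exploiting factored structure}

For a state $x$ and an action $a$, define the kernel
\[
  \kappa_x^a(y):=\sum_{k=1}^KB^a_{x,k}\,g_k(y),
  \qquad\text{so that}\qquad (B^aw^*)_x=\E[\kappa_x^au^*].
\]
By \eqref{e:assume}, $\|\kappa_x^a\|_1\le1$ and $\|g_k\|_1\le1$. These functions
have degree at most $z$. Their maxima can grow like $m^{z/2}$, but large values
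are rare. To see this we use hypercontractivity
\cite[Theorem 10.21]{ODonnell14}: if $f$ has degree at most $z$ and $q\ge2$, then
\begin{equation}\label{e:hyper}
  \|f\|_q\le\bigl(\sqrt{q-1}\;n^{1/2-1/q}\bigr)^z\|f\|_2 .
\end{equation}
Let $[t]_b:=\max\{-b,\min\{t,b\}\}$ denote clipping at level $b$.

\begin{lemma}\label{lem:tail}
Let $f$ have degree at most $z$ and $\|f\|_1\le1$. Then $\|f\|_2^2\le(9n)^z$. If
$\ell\ge1$ and $b=e(9n\sqrt\ell)^z$, then $\|f-[f]_b\|_1\le e^{-\ell}$.
\end{lemma}

\begin{proof}
H\"older's inequality and \eqref{e:hyper} give
$\|f\|_2^3\le\|f\|_1\|f\|_4^2\le(3\sqrt n)^z\|f\|_2^2$, which is the first claim.
Now \eqref{e:hyper} with $q=\ell+1$, and $3\sqrt\ell\le3^\ell$, give
\[
  \E|f|^{\ell+1}\le(3\sqrt\ell)^{z(\ell+1)}n^{z\ell}\le(9n\sqrt\ell)^{z\ell}.
\]
The second claim follows from $|f-[f]_b|\le|f|^{\ell+1}/b^\ell$.
\end{proof}

We shall also need Fourier expansions. For each variable choose a real
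orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{n-1}$ with respect to the uniform
distribution. The products $\phi_\alpha(y):=\prod_i\phi_{\alpha_i}(y[i])$ form an
orthonormal basis of the functions on $\X$. The support of $\alpha$ is
$\{i:\alpha_i\ne0\}$, and $|\alpha|$ is its size. Let $\mathcal S$ be the set of
those $\alpha$ whose support lies in one of the scopes of $G$. Every $g_k$ is a
combination of the $\phi_\alpha$ with $\alpha\in\mathcal S$, and
$|\mathcal S|\le(mn)^z$.

\subsection{Plain sampling, convergent and divergent}

Fix $0<\epsilon\le V$ and $0<\delta<1$, and put
\begin{equation}\label{e:param1}
  \beta:=\frac{(1-\gamma)^2\epsilon}{128},\qquad \ell:=\log\frac n\beta .
\end{equation}
Draw $y_1,\dots,y_{N_1}$ independently and uniformly from $\X$. Let $\hat r^a$,
$\hat B^a$ and $\hat H$ consist of the corresponding rows, and let
$\hat G_{k,j}:=g_k(y_j)/N_1$. (This includes the factor $N/N_1$ of the sampling
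lemmas in \cite{Szita08}.) The iteration of Szita and L\H{o}rincz is
\begin{equation}\label{e:plain}
  w_{t+1}:=\hat G\max_a\bigl(\hat r^a+\gamma\hat B^aw_t\bigr),\qquad w_0=0 .
\end{equation}
The sampled matrices need not inherit the non-expansion property. In the worst
case, about $\sqrt s$ samples are needed to restore convergence.

\begin{theorem}\label{thm:plain}
\textup{(i)} If
\[
  N_1\ge C_z\,n^z\Bigl(\frac1{\beta^2}+\frac{\sqrt s}{\beta}\Bigr)
  \log\frac{nsK|A|}{\beta\delta},
\]
then with probability at least $1-\delta$, iteration \eqref{e:plain} converges to
a vector within max-norm distance $\epsilon$ of $w^*$.

\textup{(ii)} Let $n=2$ and $1\le s\le\binom mz$. There is an fMDP with $K=s$
basis functions, each with a scope of size $z$, such that $G=s^{-1/2}H^+$
satisfies \eqref{e:assume}, and \eqref{e:plain} diverges with probability at
least $1-8/s$ whenever $1\le N_1\le\gamma\sqrt s/2$.
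\end{theorem}

The proof is in Appendix~\ref{app:plain}. When $s$ and $K$ are $O(m)$, part (i)
already lowers the factor $m^2$ in \eqref{e:old} to $\sqrt m$. Part (ii), with
$z\ge5$ and $s=\binom mz$, is the counterexample announced in the introduction.
Sampling without replacement does not help, because repetitions among
polynomially many samples are exponentially unlikely.

\subsection{Sampling logarithmically many states}

The divergence is caused by the weight that a sampled state gives to itself:
$\kappa_x^a(x)$ can be of order $\sqrt s$ for every $x$. We remove this weight,
clip the remaining ones, and normalize each row. Set
\begin{equation}\label{e:param2}
  b:=e(9n\sqrt\ell)^z,\quad b':=\frac{(9n)^zV}{\epsilon},\quad
  L:=\log\frac{10N_1|A|}\delta,\quad N_2:=\Bigl\lceil\frac{3bL}{\beta^2}\Bigr\rceil,
\end{equation}
and let $f_i^a:=[\kappa^a_{y_i}]_b$. The total mass of $f_i^a$ is estimated from
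further independent uniform states $y'_1,\dots,y'_{N_2}$:
\begin{equation}\label{e:rho}
  \rho_i^a:=\min\Bigl\{1,\frac1{N_2}\sum_{l=1}^{N_2}|f_i^a(y'_l)|\Bigr\}.
\end{equation}
Only $G$ is evaluated at these auxiliary states. Their rewards and transitions
are not used. Define $\hat P^a_{ii}:=0$ and
\begin{equation}\label{e:Phat}
  \hat P^a_{ij}:=\frac{f_i^a(y_j)}
  {\sum_{l\ne i}\bigl(|f_i^a(y_l)|+1-\rho_i^a\bigr)}\qquad(j\ne i),
\end{equation}
with $0/0:=0$. The term $1-\rho_i^a$ can be read as the probability of moving to
a terminal state of value zero. The new iteration runs on the values of the
sampled states:
\begin{equation}\label{e:new}
  u_{t+1}:=\max_a\bigl(\hat r^a+\gamma\hat P^au_t\bigr),\qquad u_0=0\in\Real^{N_1}.
\end{equation}

There are two ways to turn its limit $u'$ into weights. The direct one is
\begin{equation}\label{e:w1}
  w'_k:=\frac1{N_1}\sum_j[g_k(y_j)]_{b'}\,u'_j .
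\end{equation}
The other estimates Fourier coefficients and discards those below a threshold:
\begin{equation}\label{e:w2}
  \theta'_\alpha:=\frac1{N_1}\sum_j\phi_\alpha(y_j)u'_j,\qquad
  w''_k:=\sum_{\alpha\in\mathcal S:\ |\theta'_\alpha|>2\tau}
  \E[g_k\phi_\alpha]\,\theta'_\alpha .
\end{equation}
The numbers $\E[g_k\phi_\alpha]$ are computed exactly from the tables of $G$.
With $\eta:=(1-\gamma)\epsilon$ and a sufficiently small $c_z$, we choose
\begin{equation}\label{e:tau}
  \mu:=\frac{c_z\,\eta^2}{d^2n^{2z}\log^z(2dn/\eta)},\qquad
  \tau:=\frac\epsilon5\Bigl(\frac{\mu}{36d^2n^2}\Bigr)^{z/2}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{e:assume}, and let $G$ be factored with any number of scopes of
size $z$.

\textup{(i)} For every sample, iteration \eqref{e:new} converges to a limit $u'$,
and $\maxnorm{u_t-u'}\le\gamma^tV$.

\textup{(ii)} With probability at least $1-\delta$ we have
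$\maxnorm{w'-w^*}\le\epsilon$, provided that
\begin{equation}\label{e:size}
  N_1\ge C_z\,\frac{n^z}{(1-\gamma)^2\epsilon^2}
  \Bigl(\log\frac{2K}\delta+\frac{\ell^{z/2}}{1-\gamma}
  \Bigl(\ell+\log\frac{|A|}\delta\Bigr)\Bigr).
\end{equation}

\textup{(iii)} Suppose that
\begin{equation}\label{e:size2}
  N_1\ge\frac{(dn\ell)^{C_z}}{(1-\gamma)^{2z+3}\,\epsilon^{2z+2}}
  \log\frac{2m|A|}\delta ,
\end{equation}
and that the matrices $\hat P^a$ are built for accuracy $\tau$ in place of
$\epsilon$. Then $\maxnorm{Hw''-Hw^*}\le\epsilon$ with probability at least
$1-\delta$. In that case, by \eqref{e:approx},
\[
  \maxnorm{Hw''-v^*}\le\frac1{1-\gamma}\maxnorm{HGv^*-v^*}+\epsilon .
\]
\end{theorem}

The proof is given in Appendices~\ref{app:weights} and~\ref{app:values}. Bound
\eqref{e:size} does not involve $m$, $s$ or $d$. Part (iii) needs no bound on
$\maxnorm H$ and no assumption on how the scopes overlap. It rests on the fact
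that a maximum of any number of bounded low-degree functions has few significant
low-order Fourier coefficients (Lemma~\ref{lem:compress}).

Algorithm~\ref{alg:fvi} collects the steps. Once the tables have been evaluated
at the $N_1+N_2$ states, building the matrices takes $O(N_1(N_1+N_2)|A|K)$
arithmetic operations, and one iteration takes $O(N_1^2|A|)$. Let $\Sigma$ be $m$
plus the total size of the local tables of all $r^a$, all $B^a$ and $G$. For
fixed $n,z,d,\gamma,\epsilon$ and $\delta$, the total cost is
$O(\Sigma\log^2\Sigma)$.

\begin{algorithm}[h!]
\caption{Factored value iteration with logarithmically many samples.}\label{alg:fvi}
\begin{algorithmic}
  \STATE \textit{\% inputs: an fMDP, $H$, a factored $G$, $\epsilon$, $\delta$}
  \STATE for weights: $\epsilon_0:=\epsilon$, and take $N_1$ from \eqref{e:size}
  \STATE for values: $\epsilon_0:=\tau$, and take $N_1$ from \eqref{e:size2}
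  \STATE set the parameters \eqref{e:param1} and \eqref{e:param2} for accuracy $\epsilon_0$
  \STATE draw $y_1,\dots,y_{N_1}$ and $y'_1,\dots,y'_{N_2}$ uniformly
  \STATE build $\hat r^a$ and $\hat P^a$ for each $a\in A$ by \eqref{e:rho} and \eqref{e:Phat}
  \STATE $u:=0$
  \FOR{$t=1,\dots,\lceil V\log(8V/\epsilon_0)\rceil$}
    \STATE $u:=\max_a(\hat r^a+\gamma\hat P^au)$
  \ENDFOR
  \RETURN \eqref{e:w1} for weights or \eqref{e:w2} for values, with $u$ in place of $u'$
\end{algorithmic}
\end{algorithm}

The final iterate is within $\epsilon_0/8$ of $u'$. The proofs allow for this
error, so parts (ii) and (iii) hold for the output of the algorithm as well.

\subsection{Lower bounds}

A \emph{sampling estimator} knows $\X$, $A$, $\gamma$, $H$ and $G$. It receives
$N_1$ independent uniform states $y_j$, with their exact rewards $R(y_j,\cdot)$
and transition distributions $P(\cdot\mid y_j,\cdot)$, and returns a weight vector
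$w$. Its computation and its internal randomness are unrestricted. Both
\eqref{e:plain} and Algorithm~\ref{alg:fvi} use only this information. We say
that $N_1$ samples \emph{suffice for weights} in a class of problems satisfying
\eqref{e:assume} if some estimator achieves $\maxnorm{w-w^*}\le\epsilon$ with
probability at least $1-\delta$ on each of them. They \emph{suffice for values}
if the same holds for $\maxnorm{Hw-Hw^*}$.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/16$, and consider fMDPs with one action.

\textup{(i)} Let $\gamma\ge1/2$, $\epsilon\le V/80$ and $K\ge5$. If $N_1$ samples
suffice for weights in all problems with the given $n$, $z$ and $K$, then
\[
  N_1\ge c\,\frac{n^z}{(1-\gamma)^2\epsilon^2}
  \Bigl(\log K+\frac{\log(1/\delta)}{1-\gamma}\Bigr).
\]
The hard fMDPs have scopes of size logarithmic in this bound and in $1/\delta$.

\textup{(ii)} Let $n=2$ and $\epsilon\le c_z$. If $N_1$ samples suffice for values
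in all problems with the given $z$, with $d\le C_z\log(1/\epsilon)$ and with
$m\le\epsilon^{-C_z}$, then $N_1\ge c_z\epsilon^{-2z-2}$.

\textup{(iii)} Let $n=2$, $z=d=1$, $\epsilon<1/2$, and let $K=m$ be a power of two.
If $N_1$ samples suffice for weights, or for values, then $N_1\ge\log_2m-1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (i), bound \eqref{e:size} is optimal
up to the factor $C_z\ell^{z/2}(\ell+\log|A|)$, and up to $C_z$ alone as
$K\to\infty$. In the class of (ii), for fixed $\gamma$ and $\delta$, bound
\eqref{e:size2} is $\epsilon^{-2z-2}$ times a power of $\log(1/\epsilon)$, so its
exponent is exact.

\section{Related work}\label{s:literature}

\subsection{Algorithms for solving factored MDPs}

The classical planners use decision trees \cite{Boutilier00} or linear programs
\cite{Guestrin03}. The programs are compressed by variable elimination, at a cost
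exponential in an induced width. A width assumption also underlies the
polynomial-time method of Deng, Devic and Juba \cite{Deng22}. FVI needs no such
assumption, and in exchange it accepts the approximation error \eqref{e:approx}.
Convergence under non-expansive approximation goes back to Gordon \cite{Gordon95}
and to Tsitsiklis and Van Roy \cite{Tsitsiklis96}. The combination with factored
structure and uniform sampling is due to Szita and L\H{o}rincz \cite{Szita08},
whose theorem is the closest predecessor of ours.

\subsection{Sampling}

The general bounds for constraint sampling \cite{Farias04} and for fitted value
iteration \cite{Munos08} grow at least linearly with the number of basis
functions, and they control weighted $L_p$ errors. Value iteration on a random
set of states with normalized weights is due to Rust \cite{Rust97}; see also
\cite{Szepesvari01} and the discussion of its scope by Bray \cite{Bray22}.
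Belomestny, Schoenmakers and Zorina \cite{Belomestny24} give a finite-horizon
version whose normalization also omits a diagonal term. Iteration \eqref{e:new}
belongs to this family. Those analyses assume bounded Lipschitz probability
densities, whereas our kernels are signed and have no bound independent of $m$.
Clipping is a standard device in importance sampling \cite{Ionides08}. The cubic
dependence on the horizon is familiar from tabular MDPs \cite{Azar13,Zurek26},
and our two-point lower bound adapts the example of \cite{Azar13}.

\subsection{Low-degree functions}

Eskenazis and Ivanisvili \cite{Eskenazis22} learn a bounded function of degree
$d$ on the Boolean cube to $L_2$ error $\epsilon$ from
$O_d(\epsilon^{-2d-2}\log m)$ samples. We take the thresholding step
\eqref{e:w2} from them. Their theorem does not apply to $u^*$, whose degree is
unbounded and whose values are not observed. Lemma~\ref{lem:compress} replaces
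their use of the Bohnenblust--Hille inequality. Its proof combines three known
ideas: bounding $L_1$ influences by polynomial inequalities
\cite{Backurs14,Filmus16}, passing to one-sided differences as for self-bounding
functions \cite{Feldman17}, and the junta argument of Friedgut \cite{Friedgut98}.

\section{Conclusions}\label{s:conc}

We have shown that the fixed point of factored value iteration can be found from
logarithmically many uniformly sampled Bellman equations, by an iteration that
always converges. This holds for the weights and also for the value function in
max-norm. The two tasks have different optimal exponents of $1/\epsilon$, namely
$2$ and $2z+2$. The original iteration, in contrast, can need polynomially many
samples merely to converge.

Our results concern the sampling error, and leave the approximation error
\eqref{e:approx} unchanged. The lower bounds in $\epsilon$ and $\gamma$ use
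transition or reward scopes of logarithmic size, so better rates may be possible
when $d$ is constant. We have not determined the optimal power of $1/(1-\gamma)$
in \eqref{e:size2}.

\appendix

\section{Proofs}

We write $\sigma^2:=(9n)^z$. We use Bernstein's inequality in the following form.
The average of $M$ independent copies of a variable $Y$ with variance at most $v$
and $|Y-\E Y|\le F$ differs from $\E Y$ by more than $t$ with probability at most
$2\exp(-Mt^2/(2v+2Ft/3))$.

\subsection{Plain sampling (Theorem \ref{thm:plain})}\label{app:plain}

\begin{proof}[Proof of part \textup{(i)}]
The sum of $\phi_\alpha(y)^2$ over all $\alpha$ supported in a set $Z$ equals
$n^{|Z|}$. Hence, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:tail},
each of the functions $f=g_k$ and $f=\kappa_x^a$ satisfies
$\maxnorm f\le\sqrt{sn^z}\,\sigma=(3n)^z\sqrt s=:F$. We claim that with
probability at least $1-\delta$,
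\begin{equation}\label{e:plainevent}
  \frac1{N_1}\sum_j|f(y_j)|\le1+\beta,\qquad
  \Bigl|\frac1{N_1}\sum_jf(y_j)u^*(y_j)-\E[fu^*]\Bigr|\le\beta V
\end{equation}
for all $f=g_k$ and all $f=\kappa^a_{y_i}$. For a fixed $f$, each of the sample
averages of $|f|$ and $fu^*/V$ is within $\beta/2$ of its mean, except with
probability $2\exp(-N_1\beta^2/(8\sigma^2+3F\beta))$. For $f=\kappa^a_{y_i}$,
condition on $y_i$ and replace the $i$th evaluation point by a fresh uniform
state. This changes the two averages by at most $2F/N_1\le\beta/2$. A union bound
over $2(K+N_1|A|)$ events proves the claim for the stated $N_1$.

Under \eqref{e:plainevent}, $\maxnorm{\hat B^a\hat G}\le1+\beta$ and
$\maxnorm{\hat G}\le1+\beta$. The vectors $\max_a(\hat r^a+\gamma\hat B^aw_t)$
evolve by the map $u\mapsto\max_a(\hat r^a+\gamma\hat B^a\hat Gu)$, which
contracts with factor $\gamma(1+\beta)\le(1+\gamma)/2$. This map moves the vector
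$(u^*(y_j))_j$ by at most $\beta V$, so its fixed point is within
$2\beta V^2=\epsilon/64$ of that vector. Therefore $w_t$ converges, and its limit
is within $(1+\beta)\epsilon/64+\beta V\le\epsilon$ of $w^*$.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Let $\X=\{-1,1\}^m$ and $\chi_S(x):=\prod_{i\in S}x[i]$. Choose $s$ distinct sets
$S$ of size $z$, one of which is called $S_0$. Put $h_S=\chi_S$ and
$g_S=s^{-1/2}\chi_S$, which means $G=s^{-1/2}H^+$. There is one action, the state
never changes, and the reward is $\chi_{S_0}$. For each $x$, the function
$\sum_Sh_S(x)g_S$ has $L_2$ norm $1$, so \eqref{e:assume} holds.

Let $\mathbf e$ be the unit vector of $S_0$. Iteration \eqref{e:plain} reads
$w_{t+1}=M(\mathbf e+\gamma w_t)$, where $M:=\hat H^T\hat H/(N_1\sqrt s)$ is
positive semidefinite. We have $\mathbf e^TM\mathbf e=s^{-1/2}$ and
\[
  \mathbf e^TM^2\mathbf e
  =\frac1{sN_1^2}\sum_S\Bigl(\sum_j\chi_{S\triangle S_0}(y_j)\Bigr)^2
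  \ge\frac{sN_1+Y}{sN_1^2},
\]
where $Y:=2\sum_{S\ne S_0}\sum_{i<j}\chi_{S\triangle S_0}(y_i)\chi_{S\triangle S_0}(y_j)$.
The products in $Y$ are orthonormal, so $\E Y^2\le2sN_1^2$. By Chebyshev's
inequality, $Y\ge-sN_1/2$ with probability at least $1-8/s$. In that case
\[
  \frac{\mathbf e^TM^2\mathbf e}{\mathbf e^TM\mathbf e}
  \ge\frac{\sqrt s}{2N_1}\ge\frac1\gamma ,
\]
so $\mathbf e$ has a nonzero component in an eigenspace of $M$ with eigenvalue at
least $1/\gamma$. All eigenvalues are nonnegative, and thus
$\mathbf e^Tw_t=\sum_{l=1}^t\gamma^{l-1}\mathbf e^TM^l\mathbf e\to\infty$.
\end{proof}

\subsection{Convergence and the weights (Theorem \ref{thm:main} (i), (ii))}\label{app:weights}

Since $\rho_i^a\le1$, definition \eqref{e:Phat} gives $\maxnorm{\hat P^a}\le1$
for every sample. So \eqref{e:new} is a $\gamma$-contraction that preserves the
ball of radius $V$, which proves part (i). Next we show that its limit is
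accurate on the sample.

\begin{lemma}\label{lem:onsample}
If $N_1-1\ge2048\,bLV^3/\epsilon^2$, then with probability at least $1-\delta/2$
we have $|u'_j-u^*(y_j)|\le\epsilon/4$ for all $j$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:perturb} with $\nu_i^a:=(B^aw^*)_{y_i}$, so that
$u_j=u^*(y_j)$, and with $\Lambda:=\epsilon/(8V^2)$ and $\zeta:=\epsilon/8$. Note
that $\Lambda V\le1/8$ and $5N_1|A|e^{-L}=\delta/2$. It therefore suffices to
show that \eqref{e:rowcond} fails with probability at most $5e^{-L}$ for each
pair $(i,a)$. Fix the pair, drop it from the notation, and put $M:=N_1-1$.

Condition on $y_i$. This determines $\kappa=\kappa^a_{y_i}$, $f=[\kappa]_b$ and
$\nu=\E[\kappa u^*]$. We have $\E|f|\le1$ and $\E f^2\le b$. By Bernstein's
inequality and the choice of $N_2$, we have $|\rho-\E|f||\le\beta$ except with
probability $2e^{-L}$. Condition also on an auxiliary sample for which this
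holds. The states $y_j$, $j\ne i$, are still independent and uniform.

Define three functions on $\X$:
\begin{align*}
  \omega&:=|f|+1-\rho,\\
  Y&:=|f|\bigl(\sgn(f)u^*-\nu\bigr)-(1-\rho)\nu=fu^*-\omega\nu,\\
  W&:=|f|\bigl(\sgn(f)u^*-\nu\bigr)^2+(1-\rho)\nu^2
     =|f|(u^*)^2-2\nu fu^*+\omega\nu^2 .
\end{align*}
Then $0\le\omega\le2b$, $|\E\omega-1|\le\beta$ and $|Y|\le4bV$. The
Cauchy--Schwarz inequality gives $Y^2\le\omega W\le2bW$. By Lemma~\ref{lem:tail},
\[
  |\E Y|\le V\|f-\kappa\|_1+|\nu|\,|\E\omega-1|\le2\beta V .
\]

Let $\lambda:=\Lambda/(4b)$, so that $|\lambda Y|\le1/8$. Since
$e^{t-t^2}\le1+t$ for $|t|\le1/2$, we get
$\E\exp(\pm\lambda Y-\lambda^2Y^2)\le\exp(2\lambda\beta V)$. Multiply over $j\ne i$
and apply Markov's inequality. Except with probability $2e^{-L}$,
\begin{equation}\label{e:selfnorm}
  \Bigl|\sum_{j\ne i}Y(y_j)\Bigr|
  \le\frac\Lambda2\sum_{j\ne i}W(y_j)+2\beta VM+\frac{4bL}\Lambda .
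\end{equation}
The denominator in \eqref{e:Phat} is $D:=\sum_{j\ne i}\omega(y_j)$, and its mean
is at least $3M/4$. By the multiplicative Chernoff bound, $D\ge M/2$ except with
probability $\exp(-M/(48b))\le e^{-L}$.

Write $\hat\nu:=\sum_j\hat P_{ij}u_j$ and $\hat\pi:=\sum_j|\hat P_{ij}|u_j^2$.
Dividing \eqref{e:selfnorm} by $D$ gives
\[
  |\hat\nu-\nu|\le\frac\Lambda2\bigl(\hat\pi-\nu^2-2\nu(\hat\nu-\nu)\bigr)
  +4\beta V+\frac{8bL}{\Lambda M}.
\]
As $\Lambda|\nu|\le1/2$, the term with $\hat\nu-\nu$ on the right can be absorbed
into the left side, and we obtain
\[
  |\hat\nu-\nu|\le\Lambda(\hat\pi-\nu^2)+8\beta V+\frac{16bL}{\Lambda M}.
\]
Each of the last two terms is at most $(1-\gamma)\epsilon/16$. This is
\eqref{e:rowcond}.
\end{proof}

\begin{lemma}\label{lem:readout}
Let $\mathcal F$ be a fixed family of functions of degree at most $z$ and $L_1$
norm at most $1$. Suppose that \eqref{e:size} holds with $|\mathcal F|$ in place
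of $K$. Then with probability at least $1-\delta$, all $g\in\mathcal F$ and all
$u$ with $\maxnorm{u-u'}\le\epsilon/8$ satisfy
\[
  \Bigl|\frac1{N_1}\sum_j[g(y_j)]_{b'}\,u_j-\E[gu^*]\Bigr|\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $T:=2048\,bV^3/\epsilon^2$. The condition $N_1-1\ge T\log(10N_1|A|/\delta)$
of Lemma~\ref{lem:onsample} holds for all $N_1\ge CT\log(T|A|/\delta)$. Since
$\log T\le C_z\ell$, it follows from \eqref{e:size}. So, with probability at least
$1-\delta/2$, every $u$ in question satisfies $|u_j-u^*(y_j)|\le3\epsilon/8$ for
all $j$.

Fix $g\in\mathcal F$ and put $\bar g:=[g]_{b'}$. From $|g-\bar g|\le g^2/(4b')$
and Lemma~\ref{lem:tail} we get $|\E[(g-\bar g)u^*]|\le\epsilon/4$. Both $|\bar g|$
and $\bar gu^*/V$ have variance at most $\sigma^2$ and absolute value at most
$b'=\sigma^2V/\epsilon$. By Bernstein's inequality, both sample averages are
within $\epsilon/(4V)\le1/4$ of their means, except with probability
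$4\exp(-N_1\epsilon^2/(38\sigma^2V^2))$. By \eqref{e:size}, this is at most
$\delta/(2|\mathcal F|)$. Outside all the exceptional events, the error is at most
$\frac54\cdot\frac{3\epsilon}8+\frac\epsilon4+\frac\epsilon4<\epsilon$.
\end{proof}

Since $w_k^*=\E[g_ku^*]$, part (ii) is the case $\mathcal F=\{g_1,\dots,g_K\}$.

\subsection{The values of all states (Theorem \ref{thm:main} (iii))}\label{app:values}

The bound in the next lemma depends neither on $m$ nor on the number of functions
in the maximum.

\begin{lemma}\label{lem:compress}
Let $u$ be the maximum of finitely many functions $\X\to[-1,1]$ of degree at most
$d$, and let $\theta_\alpha:=\E[\phi_\alpha u]$. For all $\tau>0$ and
$0<\mu\le1/2$,
\[
  \sum_{|\alpha|\le z}\min\{\theta_\alpha^2,\tau^2\}
  \le\Bigl(\frac{4d^2n}\mu\Bigr)^z\tau^2
  +4e\,d^2\mu\Bigl(2n\log\frac2\mu\Bigr)^z .
\]
\end{lemma}

\begin{proof}
Let $D_iu:=\sum_{\alpha:\alpha_i\ne0}\theta_\alpha\phi_\alpha$. This is $u$ minus
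its average over the $i$th variable. Put $I_i:=\|D_iu\|_1$. We first show that
\begin{equation}\label{e:influence}
  \sum_iI_i\le4d^2 .
\end{equation}
Let $y,y'$ be independent uniform states, and let $y^i$ be $y$ with its $i$th
coordinate taken from $y'$. By Jensen's inequality and the exchangeability of $y$
and $y^i$, we have $I_i\le2\E(u(y)-u(y^i))_+$. Fix $y$ and $y'$, and let $Q$ be
one of the given functions that attains the maximum at $y$. Then
$u(y)-u(y^i)\le Q(y)-Q(y^i)$ for all $i$.

Let $Z:=\{i:Q(y)>Q(y^i)\}$. Replace each coordinate of $y$ in $Z$ by that of $y'$,
independently with probability $t$, and let $p(t)$ be the expected value of $Q$ at
the resulting state. Then $p$ is a polynomial of degree at most $d$ with $|p|\le1$
on $[0,1]$. Markov's inequality for polynomials states that such a $p$ has
$|p'|\le2d^2$ on $[0,1]$. Hence
\[
  \sum_i\bigl(u(y)-u(y^i)\bigr)_+\le\sum_{i\in Z}\bigl(Q(y)-Q(y^i)\bigr)=-p'(0)\le2d^2,
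\]
and \eqref{e:influence} follows.

The set $J:=\{i:I_i>\mu\}$ has at most $4d^2/\mu$ elements. The number of $\alpha$
supported in $J$ with $|\alpha|\le z$ is at most
$(1+|J|(n-1))^z\le(4d^2n/\mu)^z$. These indices account for the first term.

For $i\notin J$, let $f_i$ be the part of the expansion of $D_iu$ with
$|\alpha|\le z$, and let $q:=2\log(2/\mu)>2$. By H\"older's inequality,
\eqref{e:hyper} and $|D_iu|\le2$,
\[
  \|f_i\|_2^2=\E[f_i\,D_iu]\le\|f_i\|_q\|D_iu\|_{q/(q-1)}
  \le(qn)^{z/2}\|f_i\|_2\;2^{1/q}I_i^{1-1/q}.
\]
Since $I_i\le\mu$, we get $\|f_i\|_2^2\le(qn)^z(2/\mu)^{2/q}I_i=e(qn)^zI_i$. Every
remaining $\alpha$ occurs in some $f_i$ with $i\notin J$. Summing over $i$ and
using \eqref{e:influence} gives the second term.
\end{proof}

\begin{proof}[Proof of part \textup{(iii)}]
We have $\log(2dn/\eta)\le d\ell$, so \eqref{e:tau} gives
$1\le\epsilon/\tau\le(dn\ell)^{C_z}\eta^{-z}$. Replacing $\epsilon$ by $\tau$
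increases $\ell$ by $\log(\epsilon/\tau)\le C_zd\ell$. Consequently
\eqref{e:size2}, with a large enough constant, implies \eqref{e:size} for accuracy
$\tau$ and with $(mn)^z$ in place of $K$.

Apply Lemma~\ref{lem:readout} with accuracy $\tau$ to the functions $\phi_\alpha$,
$\alpha\in\mathcal S$. They have $L_1$ norm at most $1$, and clipping leaves them
unchanged because $|\phi_\alpha|\le n^{z/2}\le b'$. Put
$\theta_\alpha:=\E[\phi_\alpha u^*]$. With probability at least $1-\delta$, we have
$|\theta'_\alpha-\theta_\alpha|\le\tau$ for all $\alpha\in\mathcal S$.

Let $\theta''_\alpha$ equal $\theta'_\alpha$ if $|\theta'_\alpha|>2\tau$, and $0$
otherwise. In the first case $|\theta_\alpha|>\tau$, and in the second
$|\theta_\alpha|\le3\tau$. In both cases
$|\theta''_\alpha-\theta_\alpha|\le3\min\{|\theta_\alpha|,\tau\}$. Moreover
$w''-w^*=Gf$, where
$f:=\sum_{\alpha\in\mathcal S}(\theta''_\alpha-\theta_\alpha)\phi_\alpha$.

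For any state $x$, the function $\sum_kh_k(x)g_k$ has degree at most $z$, and its
$L_1$ norm is at most $\maxnorm{HG}\le1$. Lemma~\ref{lem:tail} and the
Cauchy--Schwarz inequality thus give $|(HGf)_x|\le\sigma\|f\|_2$ for all $x$ at
once. By Parseval's identity and Lemma~\ref{lem:compress}, applied to
$u^*/V=\max_aQ^a/V$ and $\tau/V$,
\[
  \maxnorm{Hw''-Hw^*}^2\le9(9n)^z
  \Bigl[\Bigl(\frac{4d^2n}\mu\Bigr)^z\tau^2
  +4e\,d^2\mu\Bigl(2n\log\frac2\mu\Bigr)^zV^2\Bigr].
\]
By \eqref{e:tau}, the first term contributes $9\epsilon^2/25$. With the constant
$c_z$ of \eqref{e:tau}, we have $\log(2/\mu)\le(3z+\log(1/c_z))\log(2dn/\eta)$. So
the second term contributes at most
$36e\,18^zc_z(3z+\log(1/c_z))^z\epsilon^2$, which is below $\epsilon^2/2$ when
$c_z$ is small enough.
\end{proof}

\subsection{The lower bounds (Theorem \ref{thm:lower})}\label{app:lower}

We use the standard testing inequalities of \cite[Chapter 2]{Tsybakov09}. In parts
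(i) and (ii) we may assume that $N_1$ is at most the claimed bound. The state
contains a block $\xi$ of \emph{address} variables with $M$ joint values, and the
fMDP contains a table of independent, identically distributed random numbers
$U(\xi)$. In the \emph{ideal experiment}, each sampled state gets a fresh copy of
$U$. The real and ideal experiments can be coupled so that they agree unless two
sampled addresses coincide, which has probability at most $N_1^2/M$.

\begin{proof}[Proof of part \textup{(i)}]
The variables take values in $\{0,\dots,n-1\}$. Besides $\xi$, there are disjoint
blocks $Z_1,\dots,Z_K$ of size $z$ and one more variable $o$. Let $I_k$ be the
indicator that all variables in $Z_k$ are zero. Put $R=I_1$, $g_k=n^zI_k$, and
\[
  h_1=I_1\mathbf 1\{o=0\},\qquad h_k=K^{-1}I_k\mathbf 1\{o=1\}\quad(k\ge2).
\]
Then $\maxnorm H\le1$ and $\maxnorm G=1$, so \eqref{e:assume} holds. Let $U(\xi)$ be
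uniform on $(0,1)$, let $p(x)\in[0,1]$ depend on at most two of the blocks $Z_k$,
and put $J(x):=\mathbf 1\{U(\xi)\le p(x)\}$. In one step, $o$ becomes $0$, every
variable in $Z_1$ becomes $1-J(x)$, and the other variables are unchanged. Thus
\[
  u^*=I_1+\gamma w_1^*J,\qquad w_k^*=\E[u^*\mid I_k=1],
\]
and a sample reveals only the pair $(y_j,J(y_j))$.

For a number $\Delta$ chosen below, call the table \emph{good} if its empirical
distribution function is uniformly within $\Delta/8$ of the true one. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart90}, this fails with
probability at most $2e^{-M\Delta^2/32}$. Let $M$ be the least power of $n$ with
$2e^{-M\Delta^2/32}+N_1^2/M\le\delta$. For both choices of $\Delta$ below, this
gives the stated scope size. A test that is correct whenever the table is good
and the estimator succeeds has error probability at most $2\delta$ in the ideal
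experiment.

First let $\Delta:=80(1-\gamma)^2\epsilon\le1-\gamma$, and compare $p=\gamma I_1$
with $p=(\gamma+\Delta)I_1$. Here $w_1^*=1/(1-\gamma\bar p)$, where
$\bar p:=\E[J\mid I_1=1]$. For good tables, $\bar p\le\gamma+\Delta/8$ in the first
case and $\bar p\ge\gamma+7\Delta/8$ in the second. The derivative of
$1/(1-\gamma t)$ is at least $V^2/8$ on $[\gamma,1]$. So the two ranges of $w_1^*$
are at least $3\Delta V^2/32>2\epsilon$ apart, and the estimator yields a test. The
Kullback--Leibler divergence of Bernoulli$(t+\Delta)$ from Bernoulli$(t)$ is at
most $\Delta^2/(t(1-t))$. Hence the divergence between the two ideal experiments
is at most $2N_1n^{-z}V\Delta^2$. The Bretagnolle--Huber inequality gives
\[
  4\delta\ge\tfrac12\exp(-2N_1n^{-z}V\Delta^2).
\]
As $\log(1/(8\delta))\ge\frac14\log(1/\delta)$, we get
$N_1\ge c\,n^zV^3\epsilon^{-2}\log(1/\delta)$.

Next let $\Delta:=40(1-\gamma)\epsilon\le1/2$, and let
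$p=I_1+(1-I_1)(\frac12+\Delta I_k)$ for a uniformly random $k\in\{2,\dots,K\}$.
Now $w_1^*=V$, and for $l\ge2$,
\[
  w_l^*=n^{-z}V+(1-n^{-z})\gamma V\,\E[J\mid I_1=0,\ I_l=1].
\]
For a good table, the last expectation is within $\Delta/8$ of $\frac12+\Delta$ if
$l=k$, and of $\frac12+n^{-z}\Delta$ otherwise. Thus
$w_k^*-w_l^*\ge V\Delta/16>2\epsilon$ for $l\notin\{1,k\}$, and a successful
estimator identifies $k$. Each ideal experiment has divergence at most
$4N_1n^{-z}\Delta^2$ from the one with $\Delta=0$. Fano's inequality gives
\[
  \tfrac78\log(K-1)\le4N_1n^{-z}\Delta^2+\log2 ,
\]
so $N_1\ge c\,n^zV^2\epsilon^{-2}\log K$. Averaging the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
Let $k:=\lfloor1/(512\epsilon^2)\rfloor-5$, which exceeds $z$ for small $\epsilon$,
and let $K:=\binom kz$. The variables take values $\pm1$. They are
$x[1],\dots,x[k]$, one variable $o_S$ for each $z$-element set
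$S\subseteq\{1,\dots,k\}$, and the smallest address block with $N_1^2/M\le0.02$.
Put $h_S=o_S$ and $g_S=K^{-1/2}\chi_S$. As in Appendix~\ref{app:plain},
$\maxnorm{HG}\le1$ and $\maxnorm G\le1$. Moreover $\maxnorm{Hw}=\sum_S|w_S|$. The
next state is always uniform, so $B^a=0$ and $u^*=R$. Let
\[
  R=\Delta\sum_S\varsigma_S\chi_S+U(\xi),\qquad \Delta^2:=\frac1{8K(k+5)},
\]
where the $\varsigma_S$ are independent uniform signs and $U(\xi)$ has density
$\varphi(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The bounds on $d$ and $m$ hold.
By Hoeffding's inequality and a union bound, $|R|\le1$ everywhere, except with
probability $2^{k+1}e^{-k-5}<0.02$.

We have $w_S^*=\Delta K^{-1/2}\varsigma_S$ and $\epsilon\le\Delta\sqrt K/8$. So if
$\maxnorm{Hw-Hw^*}\le\epsilon$, then at most $K/8$ of the guesses $\sgn(w_S)$ for
$\varsigma_S$ are wrong. In the ideal experiment, the expected fraction of wrong
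guesses is therefore at most $\frac18+\frac1{16}+0.02+0.02<\frac14$.

On the other hand, changing one sign shifts each observed reward by $\pm2\Delta$.
The function $\sqrt\varphi$ is absolutely continuous on $\Real$, and the integral
of its squared derivative is $\pi^2$. Hence
$\int(\sqrt{\varphi(t)}-\sqrt{\varphi(t-2\Delta)})^2\,dt\le4\pi^2\Delta^2$. Squared
Hellinger distance is subadditive over independent samples, so the two ideal
experiments have total variation distance at most $2\pi\Delta\sqrt{N_1}$. Each
guess is thus wrong with probability at least $\frac12-\pi\Delta\sqrt{N_1}$. It
follows that
\[
  N_1\ge\frac1{16\pi^2\Delta^2}=\frac{K(k+5)}{2\pi^2}\ge c_z\epsilon^{-2z-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part \textup{(iii)}]
Let $\X=\{-1,1\}^m$, let the next state be uniform, and let $R(x)=x[k]$ for a
uniformly random $k$. For weights, take $h_i=x[i]/m$ and $g_i=x[i]$. Then $w^*$ is
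the $k$th unit vector. For values, let $O$ be an $m\times m$ Hadamard matrix, and
take $h_i=x[i]$ and $g_i=m^{-1}\sum_lO_{il}\,x[l]$. For each $x$, the function
$\sum_ih_i(x)g_i$ has $L_2$ norm $1$, so \eqref{e:assume} holds. Now $w^*$ is the
$k$th column of $O/m$, and the vectors $Hw^*$ for different $k$ are at max-norm
distance $1$.

In both cases a successful estimator identifies $k$. Given the sampled states and
its internal randomness, it sees one of at most $2^{N_1}$ reward sequences. So it
succeeds with probability at most $2^{N_1}/m$, and $2^{N_1}\ge m/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Azar13}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
{\em Machine Learning}, 91(3):325--349, 2013.

\bibitem{Backurs14}
A.~Ba\v{c}kurs and M.~Bavarian.
On the sum of $L_1$ influences.
In {\em CCC}, 2014. arXiv:1302.4625.

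\bibitem{Belomestny24}
D.~Belomestny, J.~Schoenmakers, and V.~Zorina.
Weighted mesh algorithms for general Markov decision processes: Convergence and tractability.
arXiv:2407.00388, 2024.

\bibitem{Boutilier00}
C.~Boutilier, R.~Dearden, and M.~Goldszmidt.
Stochastic dynamic programming with factored representations.
{\em Artificial Intelligence}, 121:49--107, 2000.

\bibitem{Bray22}
R.~L. Bray.
A comment on ``Using randomization to break the curse of dimensionality''.
{\em Econometrica}, 90(4):1915--1929, 2022.

\bibitem{Farias04}
D.~P. de~Farias and B.~Van Roy.
On constraint sampling in the linear programming approach to approximate dynamic programming.
{\em Mathematics of Operations Research}, 29(3):462--478, 2004.

\bibitem{Deng22}
Z.~Deng, S.~Devic, and B.~Juba.
Polynomial time reinforcement learning in factored state MDPs with linear value functions.
In {\em AISTATS}, 2022.

\bibitem{Eskenazis22}
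A.~Eskenazis and P.~Ivanisvili.
Learning low-degree functions from a logarithmic number of random queries.
In {\em STOC}, 2022. arXiv:2109.10162.

\bibitem{Feldman17}
V.~Feldman, P.~Kothari, and J.~Vondr\'ak.
Tight bounds on $\ell_1$ approximation and learning of self-bounding functions.
In {\em ALT}, 2017. arXiv:1404.4702.

\bibitem{Filmus16}
Y.~Filmus, H.~Hatami, N.~Keller, and N.~Lifshitz.
On the sum of the $L_1$ influences of bounded functions.
{\em Israel Journal of Mathematics}, 214:167--192, 2016.

\bibitem{Friedgut98}
E.~Friedgut.
Boolean functions with low average sensitivity depend on few coordinates.
{\em Combinatorica}, 18(1):27--35, 1998.

\bibitem{Gordon95}
G.~J. Gordon.
Stable function approximation in dynamic programming.
In {\em ICML}, 1995.

\bibitem{Guestrin03}
C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman.
Efficient solution algorithms for factored MDPs.
{\em JAIR}, 19:399--468, 2003.

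\bibitem{Ionides08}
E.~L. Ionides.
Truncated importance sampling.
{\em Journal of Computational and Graphical Statistics}, 17(2):295--311, 2008.

\bibitem{Massart90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
{\em Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{Munos08}
R.~Munos and Cs.~Szepesv\'ari.
Finite-time bounds for fitted value iteration.
{\em JMLR}, 9:815--857, 2008.

\bibitem{ODonnell14}
R.~O'Donnell.
{\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Rust97}
J.~Rust.
Using randomization to break the curse of dimensionality.
{\em Econometrica}, 65(3):487--516, 1997.

\bibitem{Szepesvari01}
Cs.~Szepesv\'ari.
Efficient approximate planning in continuous space Markovian decision problems.
{\em AI Communications}, 14(3):163--176, 2001.

\bibitem{Szita08}
I.~Szita and A.~L\H{o}rincz.
Factored value iteration converges.
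{\em Acta Cybernetica}, 18(4):615--635, 2008. Numbering as in arXiv:0801.2069.

\bibitem{Szita09}
I.~Szita and A.~L\H{o}rincz.
Optimistic initialization and greediness lead to polynomial time learning in factored MDPs.
In {\em ICML}, 2009. Extended version: arXiv:0904.3352.

\bibitem{Tsitsiklis96}
J.~N. Tsitsiklis and B.~Van Roy.
Feature-based methods for large scale dynamic programming.
{\em Machine Learning}, 22:59--94, 1996.

\bibitem{Tsybakov09}
A.~B. Tsybakov.
{\em Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{Zurek26}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL.
arXiv:2611.19566, 2026.

\end{thebibliography}

\end{document}
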